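# Optimal Ellipsoids for the Stable Set Problem: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giandomenico, Letchford, Rossi and Smriglio showed that the Lovász theta number of a graph is the maximum of $\sum_i x_i$ over a single, possibly degenerate, ellipsoid containing the stable set polytope. The ellipsoid can be read off from any optimal dual solution of the standard semidefinite relaxation. A short proof of their theorem is given, including the existence of such a solution and the absence of a duality gap. It uses only basic facts about symmetric matrices and the existence of minima on compact sets. No Lagrangian relaxation, Slater point, duality theorem or separation theorem is needed.

**Keywords:** stable set problem, Lovász theta number, semidefinite programming.

## 1 Introduction

A set of vertices in a graph $G=(V,E)$ is *stable* if no edge joins two of its members. Computing the largest size $\alpha(G)$ of such a set is $\mathcal{NP}$-hard, and so good upper bounds are of interest. A well-known one is the *theta number* $\theta(G)$ of Lovász [9], which is the value of a semidefinite program (SDP).

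Giandomenico *et al.* [4, Theorem 3] proved that one convex quadratic constraint, in the original vertex variables, is enough to obtain this bound. More precisely, the dual SDP has an optimal solution, its value is $\theta(G)$, and every optimal solution defines an ellipsoid over which the maximum of $\sum_{i\in V}x_i$ is $\theta(G)$. Their argument combines three general theorems with two successive Lagrangian relaxations.

In this paper we prove the whole statement directly. The idea is to fix the dual objective at $\theta(G)$ and bring the dual matrix as close as possible to being positive semidefinite. If it still had a negative part, that part would scale to a primal solution of value greater than $\theta(G)$, which is impossible. The claim about the ellipsoid then follows by evaluating one quadratic form.

Section 2 recalls the definitions and the earlier work. Section 3 contains the proof and a by-product of it, and Section 4 compares the proof with the existing ones.

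## 2 Literature Review

Throughout, $G$ is a finite simple graph with $V=\{1,\dots,n\}$ and $m$ edges, and $e$ is the all-ones vector. Matrices of order $n+1$ are indexed by $0,\dots,n$. We write $P\succeq0$ if $P$ is symmetric and positive semidefinite (psd), and we put $P\bullet Q=\sum_{i,j}P_{ij}Q_{ij}$ and $\|P\|^2=P\bullet P$. None of the results cited in this section is used in the proof.

### 2.1 The theta number

As in [4], which follows Grötschel, Lovász & Schrijver [5], we define $\theta(G)$ as the value of the *primal* SDP

$$\max\Big\{\sum_{i\in V}Y_{0i}\ :\ Y\succeq0,\ \ Y_{00}=1,\ \ Y\text{ satisfies (2)}\Big\},\tag{1}$$

where $Y$ has order $n+1$ and the homogeneous constraints are

$$Y_{ii}=Y_{0i}\quad(i\in V),\qquad Y_{ij}=0\quad(\{i,j\}\in E).\tag{2}$$

The maximum exists. Indeed, $\operatorname{Diag}(1,0,\dots,0)$ is feasible, and the feasible region is compact, because the $2\times2$ principal minors give $Y_{ii}^2\le Y_{ii}$ and $Y_{ij}^2\le Y_{ii}Y_{jj}$.

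The classical min-max theory of $\theta(G)$ can be found in [5, 9] and in the notes of Knuth [8]. In [5, 8], it is obtained from a cycle of five inequalities, the central one of which rests on the duality of convex cones.

### 2.2 Ellipsoidal relaxations

For $\lambda\in\mathbb R^n$ and $\mu\in\mathbb R^m$, let $A(\lambda,\mu)$ be the symmetric matrix of order $n$ with diagonal $\lambda$, whose off-diagonal $(i,j)$ entry is $\mu_{ij}/2$ for edges and $0$ for non-edges. (This is $\operatorname{Diag}(\lambda)+M(\mu)$ in [4].) When this matrix is psd, the convex set

$$\mathcal E(\lambda,\mu)=\{x\in\mathbb R^n:\ x^TA(\lambda,\mu)x\le\lambda\cdot x\}$$

is called an *ellipsoid*. It is called *degenerate* if the matrix is singular. The incidence vector of each stable set satisfies the inequality with equality, so each ellipsoid contains the stable set polytope.

Fujie & Tamura [2] showed that the intersection of all these ellipsoids is the *theta body*, that is, the projection of the feasible region of (1) onto the entries $Y_{0i}$. The use of a single ellipsoid is due to Giandomenico *et al.* [3, 4]. The proof in [4] takes Slater's condition from a theorem of Tunçel [15], and applies SDP strong duality. It then passes to a Lagrangian dual by a theorem of Shor [14], relaxes the ellipsoid constraint in its turn, and shows that the best multiplier for that constraint is $1$.

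In related work, Luz & Schrijver [10] characterised $\theta(G)$ through convex quadratic objective functions. Zhou, Gupte & Yıldırım [16] recently studied SDP relaxations obtained by aggregating the quadratic constraints of the stable set problem.

### 2.3 Least-squares arguments

Our method is borrowed from elementary proofs of Farkas' lemma, in which the residual of a least-squares problem solves the alternative system (see, e.g., Dax [1] and Kager [7]). For the psd cone, the residual is the negative part of a matrix. This is a case of Moreau's decomposition [11]; see also Higham [6]. The same splitting yields the primal iterates in the boundary point method of Povh, Rendl & Wiegele [12]. It is also well known that bounded level sets can take the place of a Slater point in duality arguments (see Rockafellar [13]).

## 3 On Optimal Ellipsoids

Subsection 3.1 derives the two matrix facts that we need, and Subsection 3.2 proves the theorem. Subsection 3.3 records some extra information that the proof provides.

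### 3.1 Two facts about symmetric matrices

**(F1)** If $P,Q\succeq0$, then $P\bullet Q=\|P^{1/2}Q^{1/2}\|^2\ge0$. In particular, $P\bullet Q=0$ implies $PQ=0$.

**(F2)** Splitting the eigenvalues of a symmetric matrix $Z$ by sign gives $Z=Z^+-Z^-$, with $Z^+,Z^-\succeq0$ and $Z^+Z^-=0$. For any $W\succeq0$, (F1) yields

$$\|W-Z\|^2=\|W-Z^+\|^2+2\,W\bullet Z^-+\|Z^-\|^2\ \ge\ \|Z^-\|^2,$$

with equality at $W=Z^+$. Thus $\|Z^-\|$ is the distance from $Z$ to the psd cone, and hence is continuous in $Z$.

### 3.2 The main theorem

The *dual* SDP is

$$\min\{t:\ Z(\lambda,\mu,t)\succeq0\},\qquad Z(\lambda,\mu,t)=\begin{pmatrix}t&-(e+\lambda)^T/2\\-(e+\lambda)/2&A(\lambda,\mu)\end{pmatrix},\tag{3}$$

with $\lambda\in\mathbb R^n$, $\mu\in\mathbb R^m$ and $t\in\mathbb R$. Any feasible solution has $A(\lambda,\mu)\succeq0$, and so defines an ellipsoid. Multiplying out, we have for every symmetric $Y$:

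$$Z(\lambda,\mu,t)\bullet Y=tY_{00}-\sum_{i\in V}Y_{0i}+\sum_{i\in V}\lambda_i(Y_{ii}-Y_{0i})+\sum_{\{i,j\}\in E}\mu_{ij}Y_{ij}.\tag{4}$$

Note that the last two sums vanish when $Y$ satisfies (2).

**Theorem 1 (Giandomenico *et al.* [4])** *The dual SDP (3) attains its minimum, and each of its optimal solutions $(\lambda^*,\mu^*,t^*)$ satisfies*

$$\theta(G)=t^*=\max\{e\cdot x:\ x\in\mathcal E(\lambda^*,\mu^*)\}.$$

**Proof.** Write $\theta=\theta(G)$, and let $f(\lambda,\mu)=\|Z(\lambda,\mu,\theta)^-\|$.

*Step 1: $f$ has a minimiser.* Let $c=f(0,0)$. If $f(\lambda,\mu)\le c$, then no eigenvalue of $Z(\lambda,\mu,\theta)$ is below $-c$, so $Z(\lambda,\mu,\theta)+cI\succeq0$. The $2\times2$ principal minors give

$$(1+\lambda_i)^2\le4(\theta+c)(\lambda_i+c),\qquad \mu_{ij}^2\le4(\lambda_i+c)(\lambda_j+c).$$

The first inequality bounds $\lambda$, and the second then bounds $\mu$. So the non-empty set $\{f\le c\}$ is compact, and the continuous function $f$ attains its minimum.

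*Step 2: the minimum is zero.* Let $(\bar\lambda,\bar\mu)$ be a minimiser, and put $\bar Z=Z(\bar\lambda,\bar\mu,\theta)$ and $N=\bar Z^-$. By (F2), the quadratic function

$$(\lambda,\mu)\mapsto\|\bar Z^+-Z(\lambda,\mu,\theta)\|^2$$

is at least $f^2$ everywhere and equals $f^2$ at $(\bar\lambda,\bar\mu)$, so it too is minimised there. Its partial derivatives at that point are $-2(N_{ii}-N_{0i})$ and $-2N_{ij}$. Hence the psd matrix $N$ satisfies (2).

It follows that $\sum_iN_{0i}\le\theta N_{00}$. Indeed, if $N_{00}>0$ then $N/N_{00}$ is feasible for (1), and if $N_{00}=0$ then row $0$ of $N$ is zero. Now (4) gives

$$0\ \le\ \theta N_{00}-\sum_{i\in V}N_{0i}\ =\ \bar Z\bullet N\ =\ -\|N\|^2.$$

Thus $N=0$, which means that $(\bar\lambda,\bar\mu,\theta)$ is feasible for (3).

*Step 3: conclusion.* Let $Y^*$ be optimal for (1), and let $\binom{1}{x^*}$ be its column $0$, so that $e\cdot x^*=\theta$. By (4) and (F1), every feasible solution of (3) satisfies

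$$t-\theta=Z(\lambda,\mu,t)\bullet Y^*\ge0.$$

With Step 2, this shows that (3) has minimum $\theta$.

Now take any optimal $(\lambda^*,\mu^*,t^*)$, with matrices $Z^*$ and $A^*$. Then $t^*=\theta$ and $Z^*\bullet Y^*=0$. By (F1), $Z^*Y^*=0$, and in particular $Z^*\binom1{x^*}=0$. For all $x\in\mathbb R^n$,

$$0\ \le\ \binom1x^{T}Z^*\binom1x\ =\ (\theta-e\cdot x)+(x^TA^*x-\lambda^*\cdot x).\tag{5}$$

On $\mathcal E(\lambda^*,\mu^*)$ the second bracket is non-positive, so $e\cdot x\le\theta$. At $x=x^*$, the quadratic form and the first bracket are both zero, and hence so is the second. Thus $x^*$ lies in the ellipsoid and attains the value $\theta$. $\square$

**Remark:** The proof also covers arbitrary vertex weights $w\in\mathbb R^n$. One replaces $e$ by $w$, weights the objective sums $\sum_iY_{0i}$ and $\sum_iN_{0i}$ accordingly, and writes $(w_i+\lambda_i)^2$ for $(1+\lambda_i)^2$ in Step 1.

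### 3.3 The shape of an optimal ellipsoid

The complementarity relation $Z^*Y^*=0$ tells us a little more.

**Proposition 1** *Let $(\lambda^*,\mu^*,t^*)$ and $Y^*$ be optimal for (3) and (1), with $A^*$ and $x^*$ as above. Then*

$$\mathcal E(\lambda^*,\mu^*)=\{x\in\mathbb R^n:\ e\cdot x+(x-x^*)^TA^*(x-x^*)\le\theta(G)\}.$$

*If $\theta(G)>\alpha(G)$, this ellipsoid is degenerate.*

**Proof.** Since $Z^*\binom1{x^*}=0$, the quadratic form in (5) equals $(x-x^*)^TA^*(x-x^*)$. Rearranging gives the first claim.

Let $X^*$ be the lower right block of $Y^*$, of order $n$. The lower blocks of $Z^*Y^*=0$ read

$$A^*x^*=\tfrac12(e+\lambda^*),\qquad A^*X^*=\tfrac12(e+\lambda^*)(x^*)^T.$$

If $A^*$ is non-singular, these force $X^*=x^*(x^*)^T$. Then, by (2), $x^*$ is the incidence vector of a stable set, and so $\theta(G)=e\cdot x^*\le\alpha(G)$. $\square$

Degenerate ellipsoids are reported in [4] to be rare in practice. The computations there use approximate dual solutions, to which Proposition 1 does not apply.

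**Example:** For the 5-hole, $\theta(G)=\sqrt5$, and one has $\lambda^*=e$, $\mu^*_{ij}=\sqrt5-1$ and $x^*=e/\sqrt5$ (see [4]). With $d=x-x^*$, the optimal ellipsoid becomes

$$\sum_{i\in V}x_i+\Big(\sum_{i\in V}d_i^2+(\sqrt5-1)\sum_{\{i,j\}\in E}d_id_j\Big)\le\sqrt5.$$

The eigenvalues of $A^*$ are $1+(\sqrt5-1)\cos(2\pi k/5)$ for $k=0,\dots,4$. They are non-negative, so the bound $\sqrt5$ can be read off directly. Those with $k=2,3$ are zero, in agreement with $\alpha(G)=2<\sqrt5$. $\square$

## 4 Concluding Remarks

Theorem 1 is due to Giandomenico *et al.*, and the tools used here are classical. What is gained is a proof that is both short and complete in itself. There are two separate savings:

- Step 3 replaces Shor's theorem, both Lagrangian relaxations and the argument about the best multiplier. In their place stand ordinary complementary slackness and the identity (5).
- Steps 1 and 2 replace Tunçel's theorem and SDP strong duality. One could also shorten the proof in [4] by quoting strong duality and then using either Step 3 or the Fujie–Tamura theorem together with (5). The hardest part would then remain inside the quoted duality theorem. Its usual proof needs a separating hyperplane, and then a strictly feasible point to show that the hyperplane can be normalised. Here the dual solution is obtained directly, as the minimiser of an explicit function.

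Finally, Step 2 applies to every minimiser of $f$, and $f$ vanishes at every optimal pair $(\lambda^*,\mu^*)$. The optimal pairs are therefore exactly those that minimise the sum of the squared negative eigenvalues of $Z(\lambda,\mu,\theta(G))$.

## References

[1] A. Dax (1997) An elementary proof of Farkas' lemma. *SIAM Rev.*, 39, 503–507.

[2] T. Fujie & A. Tamura (2002) On Grötschel-Lovász-Schrijver's relaxation of stable set polytopes. *J. Oper. Res. Soc. Japan*, 45, 285–292.

[3] M. Giandomenico, A.N. Letchford, F. Rossi & S. Smriglio (2011) A new approach to the stable set problem based on ellipsoids. In *Proc. IPCO XV*, Lecture Notes in Computer Science, vol. 6655. Springer.

[4] M. Giandomenico, A.N. Letchford, F. Rossi & S. Smriglio (2015) Ellipsoidal relaxations of the stable set problem: theory and algorithms. *SIAM J. Optim.*, 25, 1944–1963.

[5] M. Grötschel, L. Lovász & A. Schrijver (1988) *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

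[6] N.J. Higham (1988) Computing a nearest symmetric positive semidefinite matrix. *Lin. Alg. Appl.*, 103, 103–118.

[7] W. Kager (2022) A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678.

[8] D.E. Knuth (1994) The sandwich theorem. *Electron. J. Combin.*, 1, #A1.

[9] L. Lovász (1979) On the Shannon capacity of a graph. *IEEE Trans. Inform. Th.*, IT-25, 1–7.

[10] C.J. Luz & A. Schrijver (2005) A convex quadratic characterization of the Lovász theta number. *SIAM J. Discr. Math.*, 19, 382–387.

[11] J.-J. Moreau (1962) Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C. R. Acad. Sci. Paris*, 255, 238–240.

[12] J. Povh, F. Rendl & A. Wiegele (2006) A boundary point method to solve semidefinite programs. *Computing*, 78, 277–286.

[13] R.T. Rockafellar (1970) *Convex Analysis*. Princeton University Press.

[14] N.Z. Shor (1987) Quadratic optimization problems. *Sov. J. Comput. Syst. Sci.*, 25, 1–11.

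[15] L. Tunçel (2001) On the Slater condition for the SDP relaxations of nonconvex sets. *Oper. Res. Lett.*, 29, 181–186.

[16] H. Zhou, A. Gupte & E.A. Yıldırım (2026) Aggregated quadratic formulations and semidefinite relaxations of the stable set polytope. Preprint, *Optimization Online*.
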